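# Minimax Regret of Transmission Scheduling in Wireless Networks for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the asynchronous learning-aware transmission scheduling (ALS) problem of Lee and Lee, in which an access point selects $W$ of $U$ devices per round without knowing the arrival or channel statistics. Their Bayesian regret bound is exponential in $U$, and it requires a finite state space and a bounded value function. We determine the minimax regret up to absolute constants. Let $q$ be a lower bound on the mean success probabilities, $D=U/(Wq)$, $\theta$ the scale of the arrivals, and $\gamma$ the delay cost coefficient. We give an algorithm, ALSA-QB, whose regret against the exactly optimal policy is $O((1+\gamma D)\theta U\sqrt{DT})$ for every horizon $T$. The bound has no logarithmic factor. It allows unbounded backlogs, arbitrary fading laws, and arbitrary arrival laws of finite variance, and it holds for each network, hence for every prior. We also prove the lower bound $\Omega(\gamma D\theta U\sqrt{DT})$ whenever $U/W$ and $T/D$ exceed an absolute constant. Finally, we show that the greedy rule of the original algorithm is not optimal and can cause linear regret. ALSA-QB instead plans by dynamic programming and is not a polynomial-time algorithm.

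## I. Introduction

In asynchronous federated learning (FL), edge devices keep training on newly arriving data while they wait for permission to upload. An access point (AP) can receive only a few uploads per round, and updates that wait become stale. Lee and Lee [1] modeled this trade-off by an *effectivity score*, which rewards delivered samples and charges for delayed ones. They called its maximization the ALS problem and proposed a posterior-sampling algorithm, BALSA, for unknown statistics. Following [2], they stated the Bayesian regret bound [1, Theorem 3]

$$
(H+1)\sqrt{2|\mathcal S||\mathcal A|T\log T}+49H|\mathcal S|\sqrt{|\mathcal A|T\log (|\mathcal A|T)}. \tag{1}
$$

Here $\mathcal S$ is a truncated and quantized state space, $\mathcal A$ is the set of schedules, and $H$ is an assumed bound on the value function.

Since $|\mathcal S|$ is exponential in $U$ and $H$ is not estimated, (1) does not tell us whether a large network can be learned in a reasonable number of rounds. Moreover, its proof needs an optimal policy for each sampled model, whereas BALSA uses a greedy policy that we show to be suboptimal.

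Results for other Markov decision processes (MDPs) remove part of the dependence on the state space. For general finite MDPs, the optimal rate is $\tilde O(\sqrt{H|\mathcal S||\mathcal A|T})$ [3], which is still exponential here. Bounds for factored MDPs [4], [5] depend on the sizes of the factors and on a span or diameter. For episodic MDPs with observed exogenous inputs, the regret is governed by the size or effective dimension of the exogenous space [6], [7]. Countable state spaces have been treated under stability assumptions [8].

The closest result on scaling with the network size is that of Akbarzadeh and Mahajan [9]. For finite restless bandits with $U$ arms that all yield rewards, they obtain Bayesian regret $\tilde O(U^2\sqrt T)$ under a bound on the ergodicity coefficient of the joint chain. This improves to $\tilde O(U^{3/2}\sqrt T)$ if the value function is also assumed Lipschitz. Their benchmark is the Whittle index policy, and they note that an optimal policy can be used when it can be computed. Table I summarizes the comparison.

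**Table I. Regret when $W/U$ and the per-device statistics are fixed**

| Work | Regret | Main requirements |
|---|---|---|
| [1] with an exact planner, [2], [3] | $e^{O(U)}\tilde O(\sqrt T)$ | Finite states, bounded span |
| [9] | $\tilde O(U^2\sqrt T)$ | Finite states, ergodicity |
| [9] | $\tilde O(U^{3/2}\sqrt T)$ | Also Lipschitz values |
| This work | $O(U\sqrt T)$, with a lower bound | Moment bounds |

Our contributions are as follows.

- We give a two-device network on which BALSA has linear regret (Theorem 1).
- We bound the marginal cost of a device's backlog uniformly over states and horizons (Theorem 2). This replaces the assumptions on span, ergodicity, and Lipschitz continuity.
- We develop ALSA-QB and prove that its regret is $O((1+\gamma D)\theta U\sqrt{DT})$ (Theorem 3).
- We prove a lower bound that matches it in $U,W,q,\theta,\gamma$, and $T$ simultaneously when $\gamma D\ge1$ and the ratios $U/W$ and $T/D$ exceed an absolute constant (Theorem 4).

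Several ingredients come from earlier work. Planning on empirical laws without exploration is the plug-in method of [6], [7]. Our quadratic bonus is in the spirit of max-weight and drift-plus-penalty scheduling [10], [11]; here it absorbs the error in the channel estimates. One estimate uses the offset symmetrization of [12]. The lower bound uses Assouad's hypercube of instances [13] and the optimality of serving longest queues in symmetric batch systems, a version of which appears in [14]. Cyclic schedules for two batch queues, which we use in Theorem 1, are studied in [15].

Section II describes the network and Section III defines regret. Section IV presents the algorithm and the theorems, and Section V concludes. The proofs are in the appendices.

## II. Wireless Distributed Learning Network

We use the network of [1], keeping the parts that affect scheduling. At the start of round $t$, the AP observes the *backlog* $n_u^t\ge0$ of each device $u\in\{1,\dots,U\}$, that is, the amount of data whose updates have not yet been delivered. It also observes the channel gain. Through a known packet-error curve, the gain determines the probability $p_u^t$ that an upload would succeed.

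The AP then schedules a set $A^t$ of $W<U$ devices. Let $a_u^t=1\{u\in A^t\}$. Let $x_u^t$ be a Bernoulli variable with mean $p_u^t$, defined whether or not $u$ is scheduled, and let $m_u^t\ge0$ be the new data. Then

$$
n_u^{t+1}=(1-a_u^tx_u^t)(n_u^t+m_u^t),\qquad \mathbf n^1=\mathbf 0. \tag{2}
$$

The variables $m_u^t\sim P_u$ and the pairs $(p_u^t,x_u^t)$, with $p_u^t\sim G_u$, are all independent. As in [1], the AP recovers every $m_u^t$ from the uploads and backlog reports before its next decision. We identify a network with $(P,G)=(P_u,G_u)_{u\le U}$.

**Definition 1.** Let $\theta>0$, $q\in(0,1]$, and $D=U/(Wq)$. The class $\mathcal N(\theta,q)$ consists of the networks in which every device satisfies

$$
\mathbb E m_u\le\theta,\qquad \mathbb E m_u^2\le\theta^2D,\qquad \mathbb E p_u\ge q.
$$

Every network with finite arrival variances and positive mean success probabilities lies in such a class. For the Poisson arrivals of [1] with rates at most $\lambda_{\max}$, one may take $\theta=\lambda_{\max}+\sqrt{\lambda_{\max}/D}$. No lower bound on the rates is imposed. The AP knows $\theta$ and $q$, but not $P$ or $G$.

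We write $|\mathbf n|=\sum_un_u$ and $\|\mathbf n\|^2=\sum_un_u^2$, and $\mathbf e_u$ is the $u$th unit vector. All constants in $O(\cdot)$ are absolute.

## III. Problem Formulation

For $\gamma\in[0,1)$, the effectivity score is

$$
F^t=\sum_ua_u^tx_u^t(n_u^t+m_u^t)-\gamma|\mathbf n^{t+1}|.
$$

Let $J^*$ be the supremum of $\limsup_T T^{-1}\mathbb E\sum_{t\le T}F^t$ over causal policies that know $(P,G)$. The regret of an algorithm is

$$
R(T)=TJ^*-\mathbb E\sum_{t=1}^TF^t.
$$

Its average over a prior is the Bayesian regret of [1], without normalization of the score.

Put $\bar m=\sum_u\mathbb Em_u$ and define the *cost* $C(T)=\mathbb E\sum_{t\le T}|\mathbf n^{t+1}|$. Every sample is either delivered or still waiting, so

$$
\mathbb E\sum_{t=1}^TF^t=T\bar m-\gamma C(T)-\mathbb E|\mathbf n^{T+1}|. \tag{3}
$$

Let $\mathbf n'$ denote the next backlog. The least $k$-round cost $V_k$ is given by $V_0=0$ and

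$$
w_k(\mathbf n)=|\mathbf n|+V_k(\mathbf n),\quad
Q_k(\mathbf n,\mathbf p,A)=\mathbb E[w_{k-1}(\mathbf n')\mid\mathbf n,\mathbf p,A],\quad
V_k(\mathbf n)=\mathbb E_{\mathbf p}\min_{|A|=W}Q_k(\mathbf n,\mathbf p,A).
$$

The function $V_k$ is nondecreasing, because from a smaller backlog the AP can copy the decisions it would make from a larger one. Hence $V_k(\mathbf 0)$ is superadditive in $k$. Uniformly random scheduling serves each device with probability at least $1/D$ per round. Therefore

$$
g:=\lim_k\frac{V_k(\mathbf 0)}k=\sup_k\frac{V_k(\mathbf 0)}k\le\theta UD. \tag{4}
$$

By (3), $J^*\le\bar m-\gamma g$, and thus

$$
R(T)\le\gamma\,(C(T)-Tg)+\mathbb E|\mathbf n^{T+1}|. \tag{5}
$$

Appendix C shows that $J^*=\bar m-\gamma g$, so (5) is in fact an equality.

## IV. Transmission Scheduling with Minimax Regret

### A. Suboptimality of the Greedy Policy

The greedy policy of [1] schedules the $W$ largest values of $p_u^t(n_u^t+\mathbb Em_u)$. BALSA applies it with rates drawn from the posterior.

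**Theorem 1.** *Let $U=2$, $W=1$, and $p_u^t\equiv1$. Let the arrivals be Poisson with rates $k^2$ and $1$, where $k\ge4$ is an integer. The greedy policy has $\liminf_T C(T)/T\ge(k^2-3)/2$, whereas $g\le(3k-1)/2$. Under the prior concentrated on this network, BALSA has $R(T)\ge\gamma(T-k^4)$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The example survives the truncation used in [1]. Thus, for $\gamma>0$, Theorems 2 and 3 of [1] do not hold as stated. The greedy action minimizes the next backlog from a given state, but this comparison does not extend over several rounds. Bound (1) remains valid for posterior sampling with an exact planner [2], and we compare with that version.

### B. Marginal Cost of a Backlog

All costs scale linearly with the unit of data. We therefore take $\theta=1$ in this subsection, in the description of the algorithm, and in Appendices B and C.

Call a network *admissible* if $\mathbb Em_u\le1$ and $\mathbb Ep_u\ge q/2$ for all $u$. Put $\Lambda=68D$. If $m_u\not\equiv0$, let $y_u>0$ be the unique solution of

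$$
\mathbb E\min\{m_u/y_u,1\}=y_u/\Lambda^2,
$$

and set $f_u(z)=\min\{z/y_u,1\}$. If $m_u\equiv0$, set $y_u=0$ and $f_u(z)=1\{z>0\}$. Define

$$
\omega_u(z)=\Lambda^2f_u(z)+\Lambda z,\qquad c_u(z)=10\,(\omega_u(z)+2\Lambda). \tag{6}
$$

Both $f_u$ and $\omega_u$ are concave and subadditive. Since $y_u^2\le\Lambda^2\mathbb Em_u$,

$$
y_u\le\Lambda,\qquad \mathbb Ef_u(m_u)\le1/\Lambda,\qquad \mathbb E\omega_u(m_u)\le2\Lambda. \tag{7}
$$

**Theorem 2.** *In an admissible network, $w_k$ is nondecreasing and concave in each coordinate. For all $k,\mathbf n,u$ and $z\ge0$,*

$$
w_k(\mathbf n+z\mathbf e_u)-w_k(\mathbf n)\le10\,\omega_u(z). \tag{8}
$$

*Proof:* See Appendix B. ∎

The bound does not depend on the backlogs of the other devices. It also controls the sensitivity to the channels. For a set $A$ of any size, $Q_{k+1}(\mathbf n,\mathbf p,A)$ is affine in each $p_u$ and is constant in $p_u$ if $u\notin A$. By (7) and (8),

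$$
-c_u(n_u)\le\partial Q_{k+1}/\partial p_u\le0. \tag{9}
$$

### C. ALSA-QB: ALS Algorithm with a Quadratic Bonus

An empirical model may overestimate how often a device has a very good channel, and a planner that trusts it may then wait too long. ALSA-QB counters this with a small bonus for serving a device now, proportional to the square of the sensitivity bound in (9).

**Algorithm 1 (ALSA-QB).** Schedule arbitrarily for $L_0=\lceil D\rceil$ rounds. Then, for $L=L_0,2L_0,4L_0,\dots$, do the following.

1. Let $\rho_u=\max\{1,L^{-1}\sum_{t\le L}m_u^t\}$, and let $P'_u$ be the empirical law of $(m_u^t/\rho_u)_{t\le L}$.
2. Let $G'_u$ be the empirical law of $(p_u^t)_{t\le L}$ if its mean is at least $q/2$. Otherwise, let $G'_u$ be the point mass at $q$.
3. Let $Q'_k$ and $c'_u$ be the functions associated with the admissible network $(P',G')$. Put $\eta=\sqrt{D/L}$.
4. In rounds $t=L+1,\dots,2L$, with $k=2L-t+1$, schedule a set of $W$ devices that minimizes

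$$
Q'_k(\mathbf n^t,\mathbf p^t,A)-\beta\sum_{u\in A}p_u^t\,c'_u(n_u^t)^2,\qquad\beta=\frac{\eta}{1200\Lambda^2}. \tag{10}
$$

**Theorem 3.** *There is an absolute constant $K$ such that, for every network in $\mathcal N(\theta,q)$ and every $T\ge1$, ALSA-QB satisfies*

$$
R(T)\le K(1+\gamma D)\,\theta U\sqrt{DT}.
$$

*The same bound holds for its Bayesian regret under every prior on $\mathcal N(\theta,q)$.*

*Proof:* See Appendix C. ∎

### D. Lower Bound on the Regret

The next theorem covers the regime $W\ll U$ that motivates [1].

**Theorem 4.** *There are absolute constants $K_0,\kappa_0>0$ with the following property. Suppose $U\ge K_0W$ and $T\ge K_0D$. Then there is a prior on $\mathcal N(\theta,q)$ under which every algorithm has Bayesian regret at least*

$$
\kappa_0\,\gamma D\,\theta U\sqrt{DT}.
$$

*Under this prior, $p_u^t\equiv q$ and each device receives a Poisson number of shards of size $\theta D/2$ per round.*

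*Proof:* See Appendix D. ∎

If also $\gamma D\ge1$, both the minimax regret on $\mathcal N(\theta,q)$ and the optimal Bayesian regret under the worst prior are therefore

$$
\Theta\!\left(\gamma\theta\,\frac{U^{5/2}}{(Wq)^{3/2}}\,\sqrt T\right).
$$

**Remark 2.** For $\theta=2/D$, the hard instances have ordinary Poisson arrivals, exactly as in [1]. We do not claim that the power of $D$ is optimal on the smaller class of ordinary Poisson arrivals with rates much larger than $1/D$.

### E. Computational Complexity

The laws $P'$ and $G'$ have finite support, so (10) is a finite computation. It uses dynamic programming on the joint backlog, which takes exponential time in general. The dynamic programming that is needed to make (1) valid is also exponential in $U$. Theorems 3 and 4 concern the statistical cost of learning, and we make no claim of computational efficiency.

## V. Conclusion and Future Work

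We determined the minimax regret of the ALS problem up to absolute constants when radio resources are scarce. At a fixed ratio $W/U$, it is linear in the number of devices. The proof requires no truncation, quantization, or assumption on the value function. It remains open whether this regret can be attained in polynomial time. Other natural questions concern unknown $\theta$ and $q$, and the partially observable network of [1], where backlogs are not reported.

## Appendix A: Proof of Theorem 1

Put $b=k^2-1$. The greedy policy never schedules device 2 while $n_2<b$. Let $\psi(z)=z(b-z)_+$. Since $\mathbb Em_2=1$ and $\mathbb Em_2^2=2$,

$$
\mathbb E[\psi(n_2^{t+1})-\psi(n_2^t)\mid\mathbf n^t]\ge b-2-2n_2^t.
$$

For $n_2^t<b$ this follows from $\psi(z)\ge z(b-z)$. For $n_2^t\ge b$ the left side is nonnegative and the right side is negative. Summing and using $\psi\le b^2/4$ gives $C(T)\ge(k^2-3)T/2-b^2/8$.

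Now schedule device 2 in every $k$th round and device 1 otherwise. The average backlogs are $k$ for device 1 and $(k-1)/2$ for device 2. Hence $g\le(3k-1)/2$ and $J^*\ge\bar m-\gamma(3k-1)/2$. The gap $(k^2-3k-2)/2$ is at least $1$. Under a point prior BALSA is the greedy policy, so (3) proves the theorem. ∎

Truncating arrivals and backlogs at a large level preserves the threshold $b$. It changes the moments of $m_2$ and the score of the periodic policy arbitrarily little, so the regret remains linear.

## Appendix B: Proof of Theorem 2

Put $q_0=q/2$, so that $\Lambda=34U/(Wq_0)$ and $\Lambda q_0\ge34$. Fix a device $u$.

*Step 1: Monotonicity.* Under an optimal $k$-round policy started at $\mathbf n$, let $d_k(\mathbf n)$ be the expected number of rounds at whose end $u$ has not yet made a delivery. Copying the decisions of this policy gives

$$
w_k(\mathbf n+z\mathbf e_u)\le w_k(\mathbf n)+z(1+d_k(\mathbf n)),\qquad z\ge-n_u. \tag{11}
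$$

Thus $w_k$, as a function of $n_u$, has an upper supporting line of positive slope at every point. It is therefore concave and nondecreasing. Note that (11) holds for every optimal policy.

For the rest of this appendix, break ties among optimal sets by a fixed order. Increasing $p_v$ can only improve the sets that contain $v$, and it leaves the others unchanged. Hence $a_v$ is nondecreasing in $p_v$, and the selected set does not depend on $p_v$ while $a_v=0$. Two nondecreasing functions of $p_v$ are nonnegatively correlated. So, conditionally on the past,

$$
\mathbb E[a_vp_v]\ge q_0\,\mathbb Ea_v. \tag{12}
$$

*Step 2: Opportunities to serve $u$ are frequent.* Call a round *congested* if

$$
p_vc_v(n_v)>\tfrac52q_0\Lambda^2\quad\text{for every scheduled }v.
$$

In such a round, each scheduled $v$ has $p_v\omega_v(n_v)>q_0\Lambda^2/8$, because $2\Lambda\le q_0\Lambda^2/8$. Either $f_v(n_v)=1$, or $n_v<y_v\le\Lambda$ and $\omega_v(n_v)\le2\Lambda^2f_v(n_v)$. In both cases $(16p_v+q_0)f_v(n_v)\ge q_0$. Summing over the scheduled devices and using (12), we get, conditionally on the past,

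$$
Wq_0\,\mathbb P(\text{congested})\le17\,\mathbb E\sum_va_vp_vf_v(n_v).
$$

Subadditivity gives

$$
f_v(n'_v)\le(1-a_vx_v)f_v(n_v)+f_v(m_v). \tag{13}
$$

Sum (13) over $v$ and over the rounds up to a bounded stopping time $\tau$. By (7) and $0\le f_v\le1$, the expected number of congested rounds up to $\tau$ is at most

$$
\frac{17}{Wq_0}\Big(U+\frac{U\,\mathbb E\tau}{\Lambda}\Big)=\frac{\Lambda+\mathbb E\tau}2.
$$

Let $I$ indicate that $u$ is scheduled or the round is not congested. By Step 1, $I$ is nondecreasing in $p_u$. Call a round an *opening* if $I=1$, $p_u\ge q_0/2$, and $x_u=1$. Since $\mathbb E[p_u1\{p_u\ge q_0/2\}]\ge q_0/2$, the conditional probability of an opening is at least $(q_0/2)\,\mathbb EI$.

Let $\tau$ be the first opening, or the last round if there is none. At most one opening occurs up to $\tau$, so $\mathbb E\sum_{t\le\tau}I^t\le2/q_0$. Every round with $I=0$ is congested, so $\mathbb E\tau\le2/q_0+(\Lambda+\mathbb E\tau)/2$. From every state and for every horizon, we conclude that

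$$
\mathbb E\sum_{t\le\tau}I^t\le2/q_0,\qquad \mathbb E\tau\le2\Lambda. \tag{14}
$$

*Step 3: Induction.* Put $\Lambda_u=\Lambda^2/y_u\in[\Lambda,\infty]$. We prove by induction on $k$, for all devices simultaneously, that

$$
\text{(a)}\ \ 1+d_k(\mathbf n)\le10\Lambda_u,\qquad
\text{(b)}\ \ w_k(\mathbf n+z\mathbf e_u)-w_k(\mathbf n)\le10(\Lambda^2+\Lambda z).
$$

Statement (a) and (11) give (8) for $z\le y_u$, and (b) gives it for $z>y_u$. Both statements hold for $k=0$. Assume that they hold below $k$, so that (9) is available for $Q_j$ with $j\le k$.

Consider an uncongested round with $j$ rounds left whose optimal set $A$ omits $u$. Some $v\in A$ has $p_vc_v(n_v)\le\frac52q_0\Lambda^2$. Put $A^+=A\cup\{u\}$ and $A^-=A^+\setminus\{v\}$. Removing $v$ has the same effect as setting $p_v=0$. Hence, whatever the backlog of $u$ is,

$$
Q_j(A^-)\le Q_j(A^+)+\tfrac52q_0\Lambda^2. \tag{15}
$$

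To prove (a), we may assume $y_u>0$. Wait until the new arrivals at $u$ total at least $y_u$. At that time $\sum_tf_u(m_u^t)\le2$, so by Wald's identity the mean wait is at most $2/\mathbb Ef_u(m_u)=2\Lambda_u$. Then wait for the next opening, which takes at most $2\Lambda$ rounds on average. Both waits are cut off at the horizon.

Suppose that $u$ has made no delivery by the end of this opening. Then in that round $u\notin A$, there is no congestion, and $n_u\ge y_u$. Let $\mathbf n'$ be the next state under $A$; its law does not depend on $x_u$. By (11), the optimality of $A$, and (15),

$$
p_un_u\,\mathbb E[1+d_{j-1}(\mathbf n')\mid\mathbf n,\mathbf p]\le Q_j(A)-Q_j(A^+)\le Q_j(A^-)-Q_j(A^+)\le\tfrac52q_0\Lambda^2.
$$

Since $p_un_u\ge q_0y_u/2$, the expected remaining wait is at most $5\Lambda_u$. Thus $d_k\le2\Lambda_u+2\Lambda+5\Lambda_u$, which proves (a).

To prove (b), put $\delta_j(\mathbf n)=V_j(\mathbf n+z\mathbf e_u)-V_j(\mathbf n)$, and let $A$ be optimal at $\mathbf n$. At $\mathbf n+z\mathbf e_u$, use $A^-$ if $I=1$ and $u\notin A$, and use $A$ otherwise. By (15) and monotonicity,

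$$
\delta_j(\mathbf n)\le\mathbb E\big[(1-Ix_u)(z+\delta_{j-1}(\mathbf n'))+\tfrac52q_0\Lambda^2I\big].
$$

This recursion stops no later than the first opening. So (14) gives $\delta_k\le2\Lambda z+5\Lambda^2$, which proves (b). ∎

## Appendix C: Proof of Theorem 3

We first prove four lemmas. The first compares finite-horizon and average costs.

**Lemma 1.** *In $\mathcal N(1,q)$, we have $kg-O(UD^2)\le V_k(\mathbf 0)\le kg$.*

*Proof:* The upper bound is (4). Under an optimal $k$-round policy, let $j\in\{0,\dots,k\}$ be the largest index with $\mathbb E|\mathbf n^{j+1}|\le g$. By Theorem 2, for every $l$,

$$
V_{j+l}(\mathbf 0)\le C(j)+V_l(\mathbf 0)+10(U\Lambda^2+\Lambda g).
$$

Iterating this gives $jg\le C(j)+O(UD^2)$. Each of the remaining $k-j$ rounds costs more than $g$. ∎

We next measure the mismatch between a planning network $(P',G')$ and an actual network $(P,G)$. Primes on $V,w,Q,f,\omega,c$ refer to the former. Write $P_uh=\int h\,dP_u$ and $\bar G_u(y)=G_u((y,1])$. Let $\mathcal H(P'_u)$ be the set of concave nondecreasing functions $h$ on $[0,\infty)$ with $0\le h\le\omega'_u$. Define

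$$
\varepsilon(P',P)=\sum_u\sup_{h\in\mathcal H(P'_u)}(P_uh-P'_uh),\qquad
\chi(G',G)=\sum_u\chi_u,\qquad
\chi_u=\int_0^1\frac{(\bar G'_u-\bar G_u)_+^2}{\bar G_u}\,dy,
$$

with $0/0=0$. As an exception, set $\chi_u=0$ if $G'_u$ is a point mass at or below the mean of $G_u$.

**Lemma 2.** *Let $(P',G')$ be admissible, and let the arrival laws of $(P,G)$ satisfy $\mathbb Em_u\le1$ and $\mathbb Em_u^2\le D$. Let $L\ge D$ and let $\eta\in(0,1]$ be arbitrary. If rule (10) is run in $(P,G)$ from backlog $\mathbf n$ for $k=L,\dots,1$, its expected cost $B$ satisfies*

$$
B\le(1+\eta)V'_L(\mathbf n)+O\Big(L\varepsilon(P',P)+\frac{LD^2}{\eta}\chi(G',G)+\eta LUD+\eta\|\mathbf n\|^2\Big).
$$

*Proof:* Fix a round and its backlog, and abbreviate $c_u=c'_u(n_u)$. We replace the channel laws one at a time, switching on the bonus of a device when its law is replaced. Define

$$
\phi_u(\mathbf p)=\min_{|A|=W}\Big[Q'_k(\mathbf n,\mathbf p,A)-\beta\sum_{v\in A,\,v\le u}p_vc_v^2\Big].
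$$

With the other coordinates fixed, let $\varphi(y)$ be $\phi_{u-1}$ at $p_u=y$. By (9), $\varphi$ is concave with slopes in $[-c_u,0]$. Let $y_0$ be the largest point of $[0,1]$ with $\varphi(y_0)=\varphi(0)$. For $y>y_0$ every minimizing set contains $u$, so

$$
\phi_u\le\varphi(p_u)-\beta c_u^2\,p_u1\{p_u>y_0\}.
$$

Integration by parts and the arithmetic-geometric mean inequality give

$$
G_u\varphi-G'_u\varphi\le c_u\int_{y_0}^1(\bar G'_u-\bar G_u)_+\,dy\le\beta c_u^2\int_{y_0}^1\bar G_u\,dy+\frac{\chi_u}{4\beta}.
$$

The last integral is at most $\mathbb E_{G_u}[p_u1\{p_u>y_0\}]$. Hence

$$
G_u\phi_u\le G'_u\phi_{u-1}+\chi_u/(4\beta).
$$

In the exceptional case, the same conclusion follows from Jensen's inequality, since $\varphi$ is concave and nonincreasing. Chaining over $u$ yields

$$
\mathbb E_G\phi_U\le V'_k(\mathbf n)+\chi(G',G)/(4\beta).
$$

Next replace the arrival laws one at a time. As a function of $m_u$, the increase of $w'_{k-1}(\mathbf n')$ over its value at $m_u=0$ lies in $10\mathcal H(P'_u)$, by Theorem 2. So, for every $\mathbf p$ and $A$,

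$$
\mathbb E_P[w'_{k-1}(\mathbf n')\mid\mathbf n,\mathbf p,A]\le Q'_k(\mathbf n,\mathbf p,A)+10\,\varepsilon(P',P). \tag{16}
$$

Also $\beta c_u^2\le\frac\eta4(\Lambda^2f'_u(n_u)+n_u^2+4)$. Summing over the $L$ rounds gives

$$
B\le V'_L(\mathbf n)+10L\varepsilon+\frac{L\chi}{4\beta}+\frac\eta4\,\mathbb E\sum_{t,u}a_u^tp_u^t\big(\Lambda^2f'_u(n_u^t)+(n_u^t)^2+4\big). \tag{17}
$$

The last sum is controlled by telescoping. Since $\Lambda^2f'_u\in\mathcal H(P'_u)$, (7) and (13) give

$$
\Lambda^2\,\mathbb E\sum_{t,u}a_u^tp_u^tf'_u(n_u^t)\le U\Lambda^2+L(U\Lambda+\varepsilon).
$$

Under any policy, $(n'_u)^2\le(1-a_ux_u)n_u^2+2n_um_u+m_u^2$. Therefore

$$
\mathbb E\|\mathbf n^{\rm final}\|^2+\mathbb E\sum_{t,u}a_u^tp_u^t(n_u^t)^2\le\|\mathbf n\|^2+2|\mathbf n|+2B+LUD. \tag{18}
$$

Substitute both bounds in (17) and move the finite term $\eta B/2$ to the left. The lemma follows from $2|\mathbf n|\le\|\mathbf n\|^2+U$, $L\ge D$, and $(1-\eta/2)^{-1}\le1+\eta$. ∎

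From now on, $(P,G)\in\mathcal N(1,q)$ is the true network, $(P',G')$ is the estimate of Algorithm 1, and $\eta=\sqrt{D/L}$. In particular, $UD^2/\eta=\eta LUD$. Put

$$
\chi^-=\sum_u\int_0^1\frac{(\bar G_u-\bar G'_u)_+^2}{\bar G_u}\,dy.
$$

**Lemma 3.** *We have $\mathbb E[\chi(G',G)+\chi^-]=O(U/L)$ and $\mathbb E[\varepsilon(P',P)+\varepsilon(P,P')]=O(\eta UD)$.*

*Proof:* We treat one device and drop its index.

*Channels.* The empirical tail at $y$ has mean $\bar G(y)$ and variance at most $\bar G(y)/L$. So the event that the empirical law is used contributes at most $1/L$ to the expected sum of the two integrals. By Chebyshev's inequality, the other event has probability at most $4/(L\,\mathbb Ep)$. On that event $\chi_u=0$, and the term of $\chi^-$ is at most $\int\bar G=\mathbb Ep$. This proves the first claim.

*Arrivals.* Let $\hat P$ be the unscaled empirical law. Define

$$
Z_1=\sup_{s\ge0}\max\big\{(P-(1+\eta)\hat P)((s,\infty)),\ (\hat P-(1+\eta)P)((s,\infty))\big\},
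$$

$$
Z_2=\sup_{0<s\le\infty}\big|(\hat P-P)\min\{\cdot,s\}\big|.
$$

Let $\sigma_i$ be independent uniform signs, and let $S_j=\sigma_1+\dots+\sigma_j$.

For either supremum in $Z_1$, use Jensen's inequality to replace $P$ by the empirical law of an independent sample. For a pair of indicators $I,I'$, write

$$
I'-(1+\eta)I=(1+\eta/2)(I'-I)-(\eta/2)(I'+I).
$$

Insert the signs $\sigma_i$ in the differences, separate the two samples, and sort each of them. The expected supremum is then at most $(3/L)\,\mathbb E\max_{j\ge0}(S_j-\eta j/3)$. For $\alpha>0$, the process $e^{2\alpha(S_j-\alpha j)}$ is a supermartingale, so $\mathbb E\max_j(S_j-\alpha j)\le1/(2\alpha)$. Hence $\mathbb EZ_1\le9/(\eta L)$.

For $Z_2$, symmetrize and sort the sample as $m_{(1)}\le\dots\le m_{(L)}$. The weights $\min\{1,s/m_{(i)}\}$ are nonincreasing and lie in $[0,1]$. Abel summation and Doob's inequality give

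$$
\mathbb EZ_2\le\frac2L\,\mathbb E\max_j\Big|\sum_{i\le j}\sigma_im_{(i)}\Big|\le4\sqrt{D/L}=4\eta.
$$

Thus $Z=\Lambda^2Z_1+\Lambda Z_2$ has mean $O(\eta D)$.

Let $h\in\mathcal H(P)\cup\mathcal H(P')$, so that $h(z)\le\Lambda^2+\Lambda z$. Write $h=\Lambda^2h_1+\Lambda h_2$, where $h_2(0)=0$ and $h_2$ has derivative $\min\{\Lambda^{-1}dh/dz,1\}$. Then $h_2$ is a mixture of the functions $\min\{z,s\}$ with total mass at most one. Moreover,

$$
\Lambda^2h_1(z)=\sup_{s\le z}(h(s)-\Lambda s)\le\Lambda^2,
$$

so $h_1$ is such a mixture of the indicators $1\{z>s\}$. Consequently,

$$
Ph\le(1+\eta)\hat Ph+Z,\qquad\hat Ph\le(1+\eta)Ph+Z.
$$

Monotonicity and concavity give $P'h\le\hat Ph\le\rho P'h$. By (7),

$$
P'h-Ph\le2\Lambda\eta+Z\quad\text{for }h\in\mathcal H(P),
$$

$$
Ph-P'h\le2\Lambda((1+\eta)\rho-1)+Z\quad\text{for }h\in\mathcal H(P').
$$

Finally, $\mathbb E(\rho-1)\le\sqrt{D/L}=\eta$. ∎

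**Lemma 4.** *We have $\mathbb EV'_L(\mathbf 0)\le Lg+O(\eta LUD)$.*

*Proof:* The divergence $\chi(G,G')$ can be infinite, so we approach $G'$ in steps. Condition on the data and put $G_u^j=2^{-j}G_u+(1-2^{-j})G'_u$. The network $(P,G^j)$ is admissible. Let $v_j$ be its optimal $L$-round cost from $\mathbf 0$. Then $v_0\le Lg$, and random scheduling gives $v_j\le2LUD$.

Since $\bar G_u^{j+1}\ge2^{-j-1}\bar G_u$, we have $\chi(G^j,G^{j+1})\le2^{-j-1}\chi^-$. Apply Lemma 2 with planning network $(P,G^j)$, actual network $(P,G^{j+1})$, and parameter $2^{-j/2}\eta$. This gives

$$
v_{j+1}\le v_j+2^{-j/2}\,O(LD^2\chi^-/\eta+\eta LUD).
$$

The laws $G^j$ converge to $G'$ in total variation. The cost of any policy is at most $L\sum_{t\le L}|\mathbf m^t|$, which is integrable and independent of the channels. So $v_j$ converges to the optimal cost of $(P,G')$.

By (16), changing the arrival laws from $P$ to $P'$ adds at most $10L\varepsilon(P,P')$ to that cost. Sum over $j$ and apply Lemma 3. ∎

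We now prove Theorem 3. Applied from round 1, (18) gives

$$
\mathbb E\|\mathbf n^{T+1}\|^2\le2C(T)+TUD\quad\text{for all }T. \tag{19}
$$

By Theorem 2,

$$
V'_L(\mathbf n)\le V'_L(\mathbf 0)+10(U\Lambda^2+\Lambda|\mathbf n|)\le V'_L(\mathbf 0)+O(UD^2/\eta+\eta\|\mathbf n\|^2).
$$

Condition on the first $L$ rounds and apply Lemma 2 to the next $L$. Lemmas 3 and 4 and (19) then give, for an absolute constant $K_1$,

$$
C(2L)\le C(L)+Lg+K_1\sqrt{D/L}\,\big(C(L)+LUD\big). \tag{20}
$$

Let $L_j=2^jL_0$ and $r_j=\max\{1,C(L_j)/(L_jUD)\}$. Every policy has $C(T)\le UT^2$, so $r_0\le2$. Since $g\le UD$, (20) implies $r_{j+1}\le(1+K_12^{-j/2})r_j$. Hence $\sup_jr_j=O(1)$. Summing (20) over the stages gives

$$
C(L_j)\le L_jg+O(UD^{3/2}\sqrt{L_j}).
$$

For $T\ge L_0$, choose $L_j\in[T,2T)$. By monotonicity and Lemma 1,

$$
C(L_j)\ge C(T)+V_{L_j-T}(\mathbf 0)\ge C(T)+(L_j-T)g-O(UD^2).
$$

For $T<L_0$, use $C(T)\le UT^2$. In both cases,

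$$
C(T)\le Tg+O(UD^{3/2}\sqrt T),\qquad C(T)=O(TUD).
$$

By (19) and the Cauchy–Schwarz inequality, $\mathbb E|\mathbf n^{T+1}|=O(U\sqrt{DT})$. Substituting in (5) and restoring $\theta$ proves the theorem. By (3), these estimates also show that $J^*=\bar m-\gamma g$. ∎

## Appendix D: Proof of Theorem 4

Measure data in shards, so that $\theta=2/D$. Let $p_u^t\equiv q$ and put

$$
\mu=Wq=\frac UD,\qquad\lambda=\frac8{7D},\qquad\xi=\kappa\sqrt{D/T},
$$

where $\kappa\le1$ is a small absolute constant. Draw independent uniform signs $s_u$, and give device $u$ Poisson arrivals of rate $\lambda(1+\xi s_u)$. For large $K_0$, these networks lie in $\mathcal N(2/D,q)$. Write $g(\mathbf s)$ for their optimal average costs and $C_{\mathbf s}(T)$ for the cost of the given algorithm. Since (5) is an equality, it suffices to prove

$$
\mathbb E_{\mathbf s}[C_{\mathbf s}(T)-Tg(\mathbf s)]=\Omega(U\sqrt{DT}).
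$$

Below, $o(1)$ tends to zero with $W/U+\xi$, uniformly in the other parameters. Both $U$ and $D$ tend to infinity in this limit.

The symbols $V_k,w_k,g$ now refer to the *symmetric network*, in which all rates equal $\lambda$. Put $\Delta_uw_k(\mathbf n)=w_k(\mathbf n+\mathbf e_u)-w_k(\mathbf n)$. After rescaling, Theorem 2 and Lemma 1 give

$$
0\le\Delta_uw_k\le10(\theta\Lambda^2+\Lambda)=O(D),\qquad V_T(\mathbf 0)\ge Tg-O(UD). \tag{21}
$$

In the symmetric network, scheduling the $W$ longest backlogs is optimal for every horizon and every tie-breaking rule. Indeed, suppose that $n_u\ge n_v$, and replace a scheduled $v$ by an unscheduled $u$. If the upload fails, nothing changes. If it succeeds, the two backlogs become $(0,n_v+m_v)$ instead of $(n_u+m_u,0)$. By symmetry and monotonicity, this is no worse in expectation.

We show that a learner gains little over $g$, whereas an AP that knows $\mathbf s$ gains order $\xi U$ per round by breaking ties well.

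*Step 1: The learner.* Given the history, the signs are independent. Let $\bar s_u$ be their conditional means. Then $\mathbb E|\bar s_u|$ is the total variation distance between the two possible laws of the past arrivals at $u$. The Hellinger bound for Poisson laws gives

$$
\mathbb E|\bar s_u|\le\sqrt{\lambda T}\big(\sqrt{1+\xi}-\sqrt{1-\xi}\big)=O(\kappa).
$$

If $h$ has increments in $[0,O(D)]$, the first two derivatives of $r\mapsto\mathbb Eh(\mathrm{Poisson}(r))$ are $O(D)$. So replacing $\mathrm{Poisson}(\lambda)$ by the predictive law of one device changes the conditional mean of $w_k(\mathbf n')$ by $O(D(\xi\lambda|\bar s_u|+\xi^2\lambda^2))$. Sum over devices and rounds in the Bellman inequality for the symmetric network. With (21), this gives

$$
\mathbb E_{\mathbf s}C_{\mathbf s}(T)\ge Tg-O(UD)-O(\kappa\xi UT). \tag{22}
$$

*Step 2: An informed policy.* Fix $\mathbf s$ with $|\sum_us_u|\le U^{2/3}$, which holds with probability $1-o(1)$. Call $u$ *slow* if $s_u=-1$. Let $\pi$ schedule the longest backlogs and break ties in favor of slow devices.

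Let $N$ count the nonempty devices, and put $X=N-U/8$. Let $Y$ count the devices that have backlog at least two, or are slow and nonempty. Under $\pi$, the devices counted by $Y$ have priority over all others.

Run $\pi$ in the network with signs $\mathbf s$. Empty devices become nonempty at rate $\lambda(U-N)+o(\mu)=\mu-\lambda X+o(\mu)$. An entry into $Y$ requires an arrival at a slow device, an arrival at a nonempty device, or two arrivals in one round. So the entry rate is at most $\lambda(U/2+N)+o(\mu)=\frac57\mu+\lambda X+o(\mu)$. The departure rates are $q\min\{N,W\}$ and $q\min\{Y,W\}$. Therefore

$$
\mathbb E[X'-X\mid\mathbf n]=-\lambda X+q(W-N)_++o(\mu),
$$

$$
\mathbb E[Y'-Y\mid\mathbf n]\le-\tfrac27\mu+\lambda X+q(W-Y)_++o(\mu).
$$

Both increments have second moment $O(\mu+\mu^2)=o(\mu U)$. Also, $X<0$ whenever $N<W$, and $Yq(W-Y)_+\le\mu W=o(\mu U)$. Hence

$$
\mathbb E[X'^2-X^2\mid\mathbf n]\le-2\lambda X^2+o(\mu U),
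$$

$$
\mathbb E[Y'^2-Y^2\mid\mathbf n]\le-\tfrac47\mu Y+2\lambda U|X|+o(\mu U).
$$

Thus the long-run average of $\mathbb EX^2$ is $o(U^2)$, and then that of $\mathbb EY$ is $o(U)$.

Call a state *typical* if $|X|+Y\le\zeta U$. By Markov's inequality, there is a $\zeta=o(1)$ for which the expected long-run fraction of typical states is $1-o(1)$. This remains true after one further transition under any rates in $[\lambda(1-\xi),\lambda(1+\xi)]$, because such a transition changes $O(W)=o(U)$ coordinates on average.

*Step 3: Marginal costs at typical states.* We claim that, for $k\ge D$ and typical $\mathbf n$,

$$
\Delta_uw_k(\mathbf n)\ge0.08D\ \text{ if }n_u=0,\qquad\Delta_uw_k(\mathbf n)\le0.03D\ \text{ if }n_u\ge1. \tag{23}
$$

Both statements concern the symmetric network.

Suppose $n_u=0$. Start from $\mathbf n+\mathbf e_u$ and break all ties against $u$. With probability $1-o(1)$, the first $\lceil D/10\rceil$ rounds contain at most $(1+o(1))U/10$ successful uploads. In that case, more than $W$ other devices stay nonempty throughout. With probability $e^{-4/35}-o(1)>0.88$, device $u$ has no arrival in these rounds. On both events, it is never scheduled in them. Applying (11) at $\mathbf n+\mathbf e_u$ with $z=-1$ proves the first bound.

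Suppose $n_u\ge1$. Start from $\mathbf n$, break all ties in favor of $u$, and put $\tau=\lceil D/50\rceil$. Let $M_v$ be the number of arrivals at $v$ in the first $\tau$ rounds. In these rounds, the number of successful uploads from backlogs of at least two is at most

$$
Y+\sum_{v:\,n_v=1}M_v+\sum_v\binom{M_v}2.
$$

This expression has mean at most $Y+N\lambda\tau+U(\lambda\tau)^2/2<U/250$ and variance $O(U)$. So it is below $U/200$ with probability $1-o(1)$.

In a round in which $u$ is still waiting and is not scheduled, all $W$ scheduled backlogs are at least two. Except with probability $o(1)$, $\tau/2$ such rounds would produce at least $(1-o(1))U/100$ successes. Hence the probability of having $\tau/2$ such rounds is $o(1)$. The probability that $u$ is scheduled $\tau/2$ times without success is at most $e^{-q\tau/2}\le e^{-U/(100W)}=o(1)$.

Thus $u$ delivers within $\tau$ rounds with probability $1-o(1)$. From $\mathbf n+\mathbf e_u$, copy this policy for $\tau$ rounds and act optimally afterwards. By (21), $\Delta_uw_k\le1+\tau+o(D)$, which proves the second bound.

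By symmetry, all empty devices have the same marginal cost $\delta$. At least $N-Y$ nonempty devices have $s_u=1$, and at most $Y$ have $s_u=-1$. By (21) and (23),

$$
\sum_us_u\Delta_uw_k=\delta\sum_us_u-\sum_{u:\,n_u\ge1}s_u(\delta-\Delta_uw_k)\le-\Big(\frac1{160}-o(1)\Big)UD. \tag{24}
$$

*Step 4: The gain from knowing the rates.* Let $\mathbb E_r$ denote one transition with rates $\lambda(1+r\xi s_u)$. Differentiating the Poisson laws gives

$$
\mathbb E_1w_k(\mathbf n')-\mathbb E_0w_k(\mathbf n')=\xi\lambda\int_0^1\mathbb E_r\sum_us_u(1-a_ux_u)\Delta_uw_k(\mathbf n')\,dr. \tag{25}
$$

This is always $O(\xi U)$. Removing the factors $1-a_ux_u$ changes it by $O(\xi W)=o(\xi U)$.

The policy $\pi$ attains the minimum in the Bellman equation of the symmetric network. So its $L$-round cost under $\mathbf s$ equals $V_L(\mathbf 0)$ plus the expected sum of (25) along its trajectory. Divide by $L$ and let $L\to\infty$. Step 2 and (24) give

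$$
g(\mathbf s)\le g-\Big(\frac1{140}-o(1)\Big)\xi U.
$$

For the remaining sign vectors, (25) gives $g(\mathbf s)\le g+O(\xi U)$. Combining these bounds with (22),

$$
\mathbb E_{\mathbf s}[C_{\mathbf s}(T)-Tg(\mathbf s)]\ge\Big(\frac1{140}-O(\kappa)-o(1)\Big)\kappa U\sqrt{DT}-O(UD).
$$

Choose first $\kappa$ small and then $K_0$ large. The right side is at least $\kappa U\sqrt{DT}/500$. Multiplying by $\gamma$ and by the shard size $\theta D/2$ proves the theorem. ∎

## References

[1] H.-S. Lee and J.-W. Lee, "Adaptive transmission scheduling in wireless networks for asynchronous federated learning," arXiv:2103.01422, 2021.

[2] Y. Ouyang, M. Gagrani, A. Nayyar, and R. Jain, "Learning unknown Markov decision processes: A Thompson sampling approach," in *Proc. NIPS*, 2017.

[3] V. Boone and Z. Zhang, "Achieving tractable minimax optimal regret in average reward MDPs," in *Proc. NeurIPS*, 2024.

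[4] Z. Xu and A. Tewari, "Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting," arXiv:2002.02302, 2020.

[5] M. S. Talebi, A. Jonsson, and O.-A. Maillard, "Improved exploration in factored average-reward MDPs," arXiv:2009.04575, 2020.

[6] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557, 2024.

[7] D. Maran, D. Salaorni, and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862, 2026.

[8] S. Adler and V. Subramanian, "Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space," arXiv:2306.02574, 2023.

[9] N. Akbarzadeh and A. Mahajan, "On learning Whittle index policy for restless bandits with scalable regret," arXiv:2202.03463, 2022.

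[10] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, pp. 466–478, 1993.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[12] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] C. H. Xia, G. Michailidis, N. Bambos, and P. W. Glynn, "Optimal control of parallel queues with batch service," *Probab. Eng. Inf. Sci.*, vol. 16, no. 3, pp. 289–307, 2002.

[15] Y. Liu and Z. Wang, "A simple policy for multiple queues with size-independent service times," arXiv:1306.3513, 2013.
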